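# On the Optimal Risk of Random Features Models Trained in One Pass with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest risk attainable in random features (RF) regression by an algorithm that reads its data once and keeps $S$ bits. The input distribution and the bounded feature map are arbitrary, the target has a Gaussian prior, and $S$ is any budget above the number of weights plus the number of samples. One family of algorithms is always optimal, up to an arbitrarily small additive error in risk and a logarithmic factor in memory. It runs stochastic gradient descent (SGD) with a preconditioner computed from a $k$-means label and a few further bits of each past input. Its risk is given exactly by a matrix recursion, and its two extremes are preconditioned SGD and ridge regression. For well-conditioned features, SGD is therefore optimal precisely when clustering explains a vanishing amount of the feature variance. For concentrated data in dimension $d$, the optimal risk has a closed form, and improving on it with $n$ samples takes order $nd$ bits.

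## 1 Introduction

The RF model [2] is a standard setting for studying over-parameterized learning. Much of its theory concerns closed-form estimators on Gaussian or spherical data [3, 4]. Liu, Suykens and Cevher [1] studied one-pass SGD on more general data. They argued that it loses nothing in convergence rate against the exact least-squares solution, and offered this as a reason to use SGD.

When the width $m$ and the sample size $n$ are comparable, both risks are typically of order one, so rates cannot decide the comparison. The two methods also use different resources. SGD keeps its weights, whereas the exact solution is usually computed from the whole data set or an $m\times m$ matrix. This raises the question that we answer: for a given data distribution and memory budget, what is the best one-pass learner, and when is it SGD? There are three contributions.

First, we identify an optimal learner for every data distribution and every budget $S\ge m+n$ (Theorem 1). Any $S$-bit algorithm is matched, within an additive $\varepsilon$, by a sketched form of SGD that uses $O(S\log S)$ bits. The features need only be bounded.

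Second, we characterize when extra memory is useful. Preconditioned SGD is optimal if $k$-means, with about $(S/n)\log S$ bits per label, explains almost none of the feature variance. For well-conditioned features, any clustering that explains a constant amount improves on SGD by a constant (Theorem 2).

Third, for Lipschitz features of concentrated data, we compute the optimal risk at all budgets $(m+n)\log(m+n)\ll S\ll nd$ (Theorem 3). In this range SGD can lose an arbitrarily large factor against least squares, and every other one-pass algorithm loses as much.

## 2 Related work and problem setting

**Notation:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Mutual information is $\mathsf I$, the quadratic Wasserstein distance is $W_2$, and logarithms are natural. A partition has *$R$ bits* if it has at most $2^R$ cells. The common refinement of two partitions is $\mathcal P\vee\mathcal Q$.

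### 2.1 Related work

**Stochastic approximation and online Bayesian learning:** The works [1, 5, 6, 7] analyze particular SGD schemes. Optimal online update rules go back to [8, 9]. Manoel et al. [10] study Gaussian designs and obtain optimality within the class of procedures that retain posterior marginals. Our lower bound covers all algorithms.

The form of our algorithm has precedents. Costa and de Saporta [11] use Kalman filters with cluster-averaged covariances for Markov jump systems. The fully averaged recursion and equation (4) below appear as approximations to Gaussian process learning curves in Sollich and Halees [12]. Our contribution is their optimality under a memory constraint.

**Memory lower bounds:** Such bounds are known for sparse regression [13], parities [14] and streaming linear systems [15]. For Gaussian regression with tiny noise, Sharan, Sidford and Valiant [16] show that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples for small error $\epsilon$. A recent preprint [17] obtains $\Omega(d\log(1/\epsilon))$ without noise. Memory-dependent rates under spectral and source conditions are studied in [18]. These results give orders of growth for particular families of distributions. We obtain the risk itself, for each distribution, at a fixed positive noise level.

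### 2.2 Problem setting

**RF regression:** The RF map is $\varphi(x)=\sigma(Wx/\sqrt d)/\sqrt m$, and we condition on $W$. Any other measurable map into $\mathbb R^m$ is also allowed. We observe
$$y_k=f^*(x_k)+\xi_k,\qquad f^*=\langle\theta,\varphi\rangle,\qquad k=1,\dots,n,$$
where $x_k\sim\rho$, $\theta\sim\mathcal N(0,I_m)$ and $\xi_k\sim\mathcal N(0,\tau^2)$ are all independent. Put $\Sigma=\mathbb E\,\varphi\varphi^\top$. Dividing $\varphi$ and $y$ by $\tau$, we take $\tau=1$ except in the statement of Theorem 3.

**One-pass algorithms:** An $S$-bit algorithm updates a state in $\{0,1\}^S$ after each sample, and outputs a function $\hat f$ from its final state. The updates and the output are arbitrary measurable maps. They may depend on time, $\rho$, $\varphi$ and an independent random seed. As in [16], only the bits carried between samples are charged. Let $\mathrm{Opt}(S)$ be the infimum of $\mathbb E\|\hat f-f^*\|^2_{L^2(\rho)}$ over these algorithms.

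**SGD with a sketch:** For $C\succ0$ and $\varphi=\varphi(x)$, define
$$g(C,x)=\frac{C\varphi}{1+\varphi^\top C\varphi},\qquad \Lambda(C,x)=\frac{C\varphi\varphi^\top C}{1+\varphi^\top C\varphi}.$$
At step $k$ we choose a finite partition $\mathcal P_k$ of the input space and store the cell $c_k$ containing $x_k$. The partition may depend on the earlier cells. Starting from $\theta_0=0$ and $C_0=I$, set
$$\theta_k=\theta_{k-1}+g(C_{k-1},x_k)\,[\,y_k-\langle\theta_{k-1},\varphi(x_k)\rangle\,],\tag{1}$$
$$C_k=C_{k-1}-\mathbb E_{x\sim\rho}[\,\Lambda(C_{k-1},x)\mid x\in c_k\,].\tag{2}$$
The matrix $C_k$ is a function of the stored cells, so it needs no memory of its own.

If all partitions are trivial, $C_k$ is deterministic. We call this method *preconditioned SGD* and denote its risk by $\mathrm{Risk}_{\rm SGD}$. At the other extreme, if each cell determines $\varphi(x_k)$, then (1)–(2) is recursive least squares. It returns the ridge estimator, which is Bayes optimal.

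## 3 Main results

### 3.1 Assumptions

**Assumption 1 (Bounded features).** $|\varphi(x)|^2\le r$ for all $x$, where $r\ge1$.

**Remark:** This is the only assumption in Theorem 1, and it is in force throughout. Each of the next two is used for one theorem.

**Assumption 2 (Well-conditioned covariance).** $(a/n)I\preceq\Sigma\preceq(A/n)I$ for constants $a,A>0$.

**Assumption 3 (Concentration).** Every 1-Lipschitz function of $\varphi(x)$ is sub-Gaussian about its mean, with variance proxy $c_0/d$.

**Remark:** Let $\sigma$ be Lipschitz and $\|W\|^2=O(m)$, which holds with high probability for Gaussian weights when $m\gtrsim d$. Then the RF map is $O(d^{-1/2})$-Lipschitz. Assumptions 1 and 3 follow if $|x|^2=O(d)$ and $x$ has dimension-free Lipschitz concentration. Examples are the sphere of radius $\sqrt d$, strongly log-concave laws projected onto a ball of radius $O(\sqrt d)$, and Lipschitz images of these with norm $O(\sqrt d)$.

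### 3.2 Properties of covariance operators

**Lemma 1.** For any choice of partitions, the following hold, with $e_k=\mathbb E\operatorname{Tr}(\Sigma C_k)$.

- (a) $\mathbb E[(\theta-\theta_k)(\theta-\theta_k)^\top\mid c_1,\dots,c_k]=C_k$. In particular, the risk of $\theta_k$ is exactly $e_k$.
- (b) $(1+rk)^{-1}I\preceq C_k\preceq C_{k-1}$, and $\mathbb EC_k\preceq(I+k\Sigma/(1+r))^{-1}$.
- (c) $e_n-e_{n+j}\le2\sqrt{r(1+r)j/n}$.
- (d) If each partition has $R$ bits, the algorithm can be run with $nR+O(m\log(m+n))$ bits, at an additional risk of $O_r(1/n)$.

### 3.3 Results for the optimal risk

For a finite partition $\mathcal K$, the feature variance explained by $R$ further bits is
$$\mathrm{gain}_R(\mathcal K)=\sup_{\mathcal Q\text{ with }R\text{ bits}}\ \mathbb E\big|\mathbb E[\varphi\mid\mathcal K\vee\mathcal Q]-\mathbb E[\varphi\mid\mathcal K]\big|^2.$$
We write $\mathrm{gain}_R$ when $\mathcal K$ is trivial. A *$k$-means partition* minimizes the distortion $\mathbb E|\varphi-\mathbb E[\varphi\mid\mathcal K]|^2$ for a given number of bits.

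Given $\mathcal K$ and parameters $\eta,h$, choose the partitions in (2) as follows. The first $\lceil\eta n\rceil$ are trivial. Each later one records the cell of $\mathcal K$, together with the number $1/(1+\varphi^\top C_{k-1}\varphi)$ rounded to $h$ bits. Let $\mathrm{Risk}(\mathcal K)=\mathbb E\operatorname{Tr}(\Sigma C_n)$ be the resulting risk.

**Theorem 1 (Optimality for every distribution).** For every $\varepsilon>0$ there are positive constants $\eta,h,\gamma,L,L'$, depending only on $\varepsilon$ and $r$, with the following property. Let $n\ge L$, $S\ge m+n$ and $R=\lceil L(S/n)\log S\rceil$.

(i) If $\mathrm{gain}_R(\mathcal K)\le\gamma$, then $\mathrm{Risk}(\mathcal K)\le\mathrm{Opt}(S)+\varepsilon$. If $\mathrm{gain}_R\le\gamma$, then $\mathrm{Risk}_{\rm SGD}\le\mathrm{Opt}(S)+\varepsilon$.

(ii) There is always a $k$-means partition $\mathcal K$, with at most $rR/\gamma$ bits, such that
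$$\mathrm{Opt}(L'S\log S)-\varepsilon\ \le\ \mathrm{Risk}(\mathcal K)\ \le\ \mathrm{Opt}(S)+\varepsilon.\tag{3}$$

**Remark:** *i*) A competitor may compress many samples jointly, select them by their labels, or train a deep network. Up to the stated errors, none of this improves on quantizing each input with one fixed codebook and running (1).

*ii*) The spectrum of $\Sigma$ does not determine how much memory is needed. One-hot features and features uniform on the unit sphere both have $\Sigma=I/m$. The first reach the ridge risk with $\lceil\log_2m\rceil$ bits per sample. The second gain nothing from $o(m)$ bits per sample, by Theorem 3.

The next theorem is a converse to the criterion for SGD.

**Theorem 2 (Clustering helps).** Under Assumption 2, there is $c=c(r,a,A)>0$ such that, for every $R$, some sketch with $R$ bits per sample has risk at most
$$\mathrm{Risk}_{\rm SGD}-c\,\mathrm{gain}_R^2+O_{r,a,A}(1/n).$$

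**Remark:** Up to the logarithmic factor in $R$, preconditioned SGD is thus asymptotically optimal if and only if $\mathrm{gain}_R\to0$. Letting $R\to\infty$ shows that it loses a constant against ridge regression whenever Assumption 2 holds and $m\asymp n$.

**Theorem 3 (Concentrated data).** Let $n,d\to\infty$ under Assumption 3, with $r,c_0$ and $\tau>0$ fixed. Suppose that $(m+n)\log(m+n)=o(S)$ and $S=o(nd)$. Then both $\mathrm{Opt}(S)$ and $\mathrm{Risk}_{\rm SGD}$ equal
$$\operatorname{Tr}\big[\Sigma(I+q\Sigma)^{-1}\big]+o(1),\qquad\text{where}\quad\tau^2q+\log\det(I+q\Sigma)=n.\tag{4}$$
For the RF models of Section 3.1, $O_\varepsilon(nd)$ bits suffice to come within $\varepsilon$ of the ridge risk.

**Remark:** By the AM–GM inequality, the trace in (4) is at least $m(\det\Sigma)^{1/m}e^{-n/m}$, however small $\tau$ is. For features uniform on the unit sphere this floor is $e^{-n/m}$. Least squares then has risk about $\tau^2m/(n-m)$ when $n/m>1$, so the ratio of the two is unbounded as $\tau\to0$.

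## 4 Proof outline and discussion

### 4.1 Proof outline

Put $\Gamma(C,x)=C^{-1/2}\Lambda(C,x)C^{-1/2}$, a positive semidefinite matrix of trace at most one. Call $\mathcal P_k$ *$(R,\kappa)$-saturated* if, for every history and every partition $\mathcal Q$ with $R$ bits,
$$\mathbb E_x\big\|\mathbb E[\Gamma(C_{k-1},x)\mid\mathcal P_k\vee\mathcal Q]-\mathbb E[\Gamma(C_{k-1},x)\mid\mathcal P_k]\big\|_F^2\le\kappa.$$
Theorem 1 rests on the following statement.

**Proposition 1.** For every $\varepsilon>0$ there are $\eta,\kappa,L_0>0$, depending only on $\varepsilon$ and $r$, with the following property. Let $n\ge L_0$, $S\ge m+n$ and $R\ge L_0(S/n)\log S$. If the first $\lceil\eta n\rceil$ partitions are trivial and the rest are $(R,\kappa)$-saturated, then $e_n\le\mathrm{Opt}(S)+\varepsilon$.

We cut the stream into a constant number of blocks and proceed in two steps.

**The posterior:** After each block we give the competitor $O(S)$ additional nats of information. We show that its posterior is then nearly Gaussian. The covariance of this Gaussian is the exact Bayes update for the block, averaged over what the competitor has forgotten.

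**The covariance:** That average could depend on a joint encoding of the whole block. We replace the joint encoding by independent descriptions of the individual inputs, at a cost of a factor $\log m$. Saturation makes these descriptions useless, so the covariance stays close to (2).

### 4.2 Discussion on techniques

The first step applies the Stein kernel method of Ledoux, Nourdin and Peccati [19] to a mixture of Gaussians. The Stein kernel of such a mixture measures what one draw reveals about the covariance, and we make this small by revealing several draws in advance. To iterate, we pass from Wasserstein distance back to relative entropy, in the spirit of [20, 22].

The second step is a conditioning argument of the kind used in [23, 24]. Its potential is the von Neumann entropy of a conditional second moment. This is at most $\log(m+1)$ for every distribution, which is why no concentration assumption is needed.

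## 5 Conclusion

For one-pass regression with a Gaussian prior, the value of memory is governed by how well a single feature vector can be quantized. Preconditioned SGD is optimal when quantization fails, and the ridge risk is attainable when it succeeds. Recursion (2) gives the optimal risk in between.

The result is information-theoretic. The algorithm knows the input distribution and need not be computationally efficient. The error is additive and the constants are very large, so the theorems are informative when the risk is of order one. We do not know whether the logarithm in (3) is necessary. Budgets below $m+n$, noiseless labels and multiple passes are not treated here.

---

# Appendix

Appendix A treats the covariance recursion. Appendices B and C carry out the two steps of Proposition 1. Appendix D proves the theorems.

Besides elementary information theory, we use three known inequalities. Write $\mathrm{Ent}(p)=\mathrm{KL}(p\|\mathcal N(0,I))$ and $J(p)=\mathbb E_p|\nabla\log p(z)+z|^2$.

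- **Talagrand [21]:** $W_2^2(p,\mathcal N(\mu,B))\le2\,\mathrm{KL}(p\|\mathcal N(\mu,B))$ if $B\preceq I$.
- **HWI [20]:** $\mathrm{Ent}(p)-\mathrm{Ent}(p')\le W_2(p,p')\sqrt{J(p)}$.
- **Quantum Pinsker [25]:** $\operatorname{Tr}[P(\log P-\log P')]\ge\frac12\|P-P'\|_1^2$ for positive semidefinite $P,P'$ of trace one.

## A Results on covariance operators

For every vector $v$, direct expansion gives
$$(I-v\varphi^\top)C(I-v\varphi^\top)^\top+vv^\top=C-\Lambda+(1+\varphi^\top C\varphi)(v-g)(v-g)^\top,\tag{5}$$
where $g=g(C,x)$ and $\Lambda=\Lambda(C,x)$. Also $C-\Lambda=(C^{-1}+\varphi\varphi^\top)^{-1}$, and $\operatorname{Tr}\Lambda\le1$ when $C\preceq I$.

**Proof of Lemma 1.** (a) We have $\theta-\theta_k=(I-g\varphi^\top)(\theta-\theta_{k-1})-g\xi_k$, and $(x_k,\xi_k)$ is independent of $\theta$ and the past. Apply (5) with $v=g$, then average over the cell $c_k$.

(b) Since $C_k\succeq(C_{k-1}^{-1}+rI)^{-1}$, the first claim follows. Put $\bar C=\mathbb EC_{k-1}$. Using $\mathbb E[C_{k-1}\Sigma C_{k-1}]\succeq\bar C\Sigma\bar C$, we get
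$$\mathbb EC_k\preceq\bar C-\frac{\bar C\Sigma\bar C}{1+r}\preceq\Big(\bar C^{-1}+\frac{\Sigma}{1+r}\Big)^{-1}.$$
Induction gives the second claim.

(c) We have $0\preceq C_n-C_{n+j}\preceq C_n$, and this difference has trace at most $j$. Eigenvalues of $\Sigma$ below $\lambda$ contribute at most $\lambda j$ to $e_n-e_{n+j}$. There are at most $r/\lambda$ others, and by (b) each contributes at most $(1+r)/n$. Optimize over $\lambda$.

(d) After each step, round the coordinates of $\theta_k$ independently and without bias to a grid of mesh $n^{-2}$. By (b), the rounding covariance is at most $n^{-4}(1+rn)C_k$. The induction in (a) then bounds the second moment of the error by $(1+kn^{-4}(1+rn))C_k$.

Stop and output zero if $|\theta_k|>(m+n)^2$ for some $k$. By Markov's inequality and a union bound, this has probability $O_r(n^{-2})$. Since $\mathbb E(\theta^\top\Sigma\theta)^2\le3r^2$, it adds $O_r(1/n)$ to the risk. ∎

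**Lemma 2.** Let $\|\Sigma\|\le A/n$, let $0\prec B,C\preceq I$ be fixed, and put $X=\Lambda(B,x)-\Lambda(C,x)$. Then
$$\mathbb E\|X\|_F^2\le\frac{16r^2A}{n}\|B-C\|_F^2,\qquad\|\mathbb EX\|_F\le\frac{4rA}{n}\|B-C\|_F.$$

*Proof.* Write $\Lambda(C,x)=v_Cv_C^\top$ with $v_C=C\varphi/\sqrt{1+\varphi^\top C\varphi}$. Then $|v_C|\le1$ and $|v_B-v_C|\le2r|(B-C)\varphi|$. Hence
$$\mathbb E|v_B-v_C|^2\le4r^2(A/n)\|B-C\|_F^2.$$
The first bound follows from $\|X\|_F\le2|v_B-v_C|$.

For symmetric $T$, we have $\operatorname{Tr}(TX)=(v_B-v_C)^\top T(v_B+v_C)$. Both $\mathbb E|Tv_B|^2$ and $\mathbb E|Tv_C|^2$ are at most $(A/n)\|T\|_F^2$. Cauchy–Schwarz gives the second bound. ∎

## B Proofs for the posterior

### B.1 Reduction to a small covariance

Let $n_0=\lceil\eta n\rceil$ and $C_*=C_{n_0}$, which is deterministic. Extend (2) to $n_0+n$ steps with saturated partitions. These exist because $\Gamma$ is bounded and can be quantized arbitrarily finely.

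Write $\theta=\mu+C_*^{1/2}\theta'$, with independent $\mu\sim\mathcal N(0,I-C_*)$ and $\theta'\sim\mathcal N(0,I)$. Consider the problem with parameter $\theta'$ and features $\varphi'=C_*^{1/2}\varphi$. Any algorithm for the original problem solves this one with the same memory and risk. It draws $\mu$ from its seed, adds $\langle\mu,\varphi\rangle$ to the labels, and subtracts it from the output.

The matrices $C'_k=C_*^{-1/2}C_{n_0+k}C_*^{-1/2}$ satisfy (2) for $\varphi'$, with $C'_0=I$. This change conjugates $\Gamma$ by an orthogonal matrix that does not depend on the new input, so it preserves saturation. Moreover, $|\varphi'|^2\le r$ and $\operatorname{Tr}(\Sigma'C'_n)=\operatorname{Tr}(\Sigma C_{n_0+n})$.

We drop the primes for the rest of Appendices B and C. By Lemma 1(b),
$$\|\Sigma\|\le A/n,\qquad A=(1+r)/\eta.\tag{6}$$

### B.2 Two lemmas on Gaussian approximation

Call $B$ *admissible* if $0\prec B\preceq I$ and $\operatorname{Tr}(B^{-1}-I)\le rn$. Then also $\operatorname{Tr}(I-B)\le rn$.

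**Lemma 3.** Let $B$ be a random admissible matrix with mean $\bar B$, and let $z\sim\mathcal N(0,B)$ given $B$. For every $s>0$,
$$W_2^2\big(\mathrm{law}(z),\mathcal N(0,\bar B)\big)\le srn+\frac{\mathbb E\|\mathbb E[B\mid z]-\bar B\|_F^2}{2s^2}.$$

*Proof.* Let $Y=z+\sqrt u\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Let $p_u$ be the density of $Y$, and put $\psi_u=\nabla\log p_u(Y)+(\bar B+uI)^{-1}Y$. De Bruijn's identity gives
$$2\,\mathrm{KL}\big(\mathrm{law}(z)\,\|\,\mathcal N(0,\bar B)\big)=\int_0^\infty\mathbb E|\psi_u|^2\,du.$$

We bound the integrand in two ways. Since $Y$ has covariance $\bar B+uI$ and Fisher information is convex,
$$\mathbb E|\psi_u|^2=\mathbb E|\nabla\log p_u(Y)|^2-\operatorname{Tr}(\bar B+uI)^{-1}\le\mathbb E\operatorname{Tr}(B+uI)^{-1}-\frac m{1+u}\le rn.$$

Next put $T=\mathbb E[B\mid z]-\bar B$. For a smooth, compactly supported $f$, two Gaussian integrations by parts give
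$$\mathbb E[Yf(Y)]=\mathbb E[(B+uI)\nabla f(Y)]=(\bar B+uI)\,\mathbb E\nabla f(Y)+u^{-1/2}\,\mathbb E[T\zeta f(Y)].$$
Thus $\psi_u=u^{-1/2}(\bar B+uI)^{-1}\mathbb E[T\zeta\mid Y]$, and $\mathbb E|\psi_u|^2\le u^{-3}\,\mathbb E\|T\|_F^2$.

Use the first bound for $u\le s$ and the second for $u>s$. Talagrand's inequality finishes the proof. ∎

**Lemma 4.** Let $B$ be admissible, $0<s\le1$, and $B_s=(1-s)B+sI$. If $w=W_2(p,\mathcal N(0,B))$, then
$$\mathrm{KL}(p\|\mathcal N(0,B_s))\le(w+\sqrt{srn})\sqrt{J(p)}+w\sqrt{rn/s}+\frac{w^2}{2s}.$$

*Proof.* Put $G=B_s^{-1}-I$, so that $0\preceq G\preceq I/s$. The left side equals
$$\mathrm{Ent}(p)-\mathrm{Ent}(\mathcal N(0,B_s))+\tfrac12\big(\mathbb E_p[z^\top Gz]-\operatorname{Tr}(GB_s)\big).$$
Bound the first difference by HWI, using
$$W_2^2(\mathcal N(0,B),\mathcal N(0,B_s))\le\operatorname{Tr}(B_s-B)\le srn.$$
For the second, an optimal coupling gives $\mathbb E_p[z^\top Gz]\le(\sqrt{\operatorname{Tr}(GB)}+w/\sqrt s)^2$. Finally, $\operatorname{Tr}(GB)\le\operatorname{Tr}(GB_s)=\operatorname{Tr}(I-B_s)\le rn$. ∎

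### B.3 Additional information for the competitor

Fix an $S$-bit algorithm and a value of its seed. Divide the stream into $N$ consecutive blocks, each of size at most $2n/N$. Fix $\beta$ such that $1/\beta$ is a positive integer.

We construct $\sigma$-fields $\mathcal F_t$ and $\mathcal F_t$-measurable matrices $B_t$, starting from the trivial $\mathcal F_0$ and $B_0=I$. Let $D$ be the data of block $t$ and $\Phi$ its feature matrix. Set
$$B^+=(B_{t-1}^{-1}+\Phi^\top\Phi)^{-1},\qquad\theta^+=\mathbb E[\theta\mid\mathcal F_{t-1},D].$$
Let $\mathcal H_t$ be generated by $\mathcal F_{t-1}$ and the cells $c_k$ of this block. Let $V_t$ consist of three items, the last two drawn with fresh randomness:

1. The state of the algorithm at the end of the block.
2. One draw from $\mathcal N(\theta^+,(\beta n/m)I)$.
3. Independent draws $z_1,\dots,z_i$ from $\mathcal N(0,B^+)$.

Put $\mathcal F_t=\sigma(\mathcal H_t,V_t)$ and $B_t=\mathbb E[B^+\mid\mathcal F_t]$. Operator convexity of the inverse gives $B_t^{-1}\preceq B_{t-1}^{-1}+\mathbb E[\Phi^\top\Phi\mid\mathcal F_t]$. Hence $B^+$ and $B_t$ are admissible.

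**Choice of $i$:** As $i$ increases, the conditional expectations of $B^+$ form a martingale. Its expected squared increments sum to at most $\mathbb E\|I-B^+\|_F^2\le rn$. We can therefore fix $0\le i<1/\beta$ such that one further draw satisfies
$$\mathbb E\big\|\mathbb E[B^+\mid\mathcal F_t,z_{i+1}]-B_t\big\|_F^2\le\beta rn.\tag{7}$$

**Information in $V_t$:** Let $\Phi_{\rm all}$ be the feature matrix of all $n$ samples. By Jensen's inequality,
$$\mathbb E|\theta^+|^2\le\mathbb E\operatorname{Tr}\big[I-(I+\Phi_{\rm all}^\top\Phi_{\rm all})^{-1}\big]\le rn.$$
Item 2 therefore carries at most $\frac m2\log(1+r/\beta)$ nats. Each draw in item 3 carries at most $\mathbb E\,\mathrm{KL}(\mathcal N(0,B^+)\|\mathcal N(0,B_{t-1}))\le rn/2$ nats. Since $m+n\le S$,
$$\mathsf I(D;V_t\mid\mathcal H_t)\le H:=2rS/\beta.\tag{8}$$

**Proposition 2.** Let $p_t$ be the law of $\theta-\mathbb E[\theta\mid\mathcal F_t]$ given $\mathcal F_t$, and put
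$$w_t^2=n^{-1}\,\mathbb E\,W_2^2(p_t,\mathcal N(0,B_t)).$$
Then $w_N$ is bounded by a function of $(r,N,\beta)$ that tends to zero with $\beta$.

*Proof.* Given all the data, the posterior has $J=\mathbb E[\,|\Phi_{\rm all}^\top\xi|^2\mid\text{data}]$, whose mean is at most $rn$. The posterior given $\mathcal F_{t-1}$ is a mixture of these posteriors. The functional $J$ is convex, and centering does not increase it. Thus $\mathbb EJ(p_{t-1})\le rn$.

Suppose $w_{t-1}\le s$, where $0<s\le1$. Write $B=B_{t-1}$ and $B_s=(1-s)B+sI$. Lemma 4 and Cauchy–Schwarz give
$$\mathbb E\,\mathrm{KL}(p_{t-1}\|\mathcal N(0,B_s))\le4rn\sqrt s.$$

Now update two priors with the new block: the true law of $\theta$ given $\mathcal F_{t-1}$, and the Gaussian with the same mean and covariance $B_s$. By the chain rule, the expected divergence between the posteriors is at most $4rn\sqrt s$. The Gaussian posterior has covariance $B_s^+=(B_s^{-1}+\Phi^\top\Phi)^{-1}$.

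Since $B^+\preceq B_s^+\preceq I$,
$$\operatorname{Tr}(B_s^+-B^+)\le\log\frac{\det B_s^+}{\det B^+}\le\log\frac{\det B_s}{\det B}\le s\operatorname{Tr}(B^{-1}-I)\le srn.$$
The middle inequality uses $\det B^+=\det B/\det(I+\Phi B\Phi^\top)$ and the same identity for $B_s$.

Apply Talagrand's inequality, center both posteriors, and use the triangle inequality. This gives
$$\mathbb E\,W_2^2\big(\mathrm{law}(\theta-\theta^+\mid\mathcal F_{t-1},D),\ \mathcal N(0,B^+)\big)\le16rn\sqrt s.$$

Given $(\mathcal F_{t-1},D)$, the variable $V_t$ is independent of $\theta$. Mixing the couplings therefore gives the same bound between $\mathrm{law}(\theta-\theta^+\mid\mathcal F_t)$ and the mixture $\mathbb E[\mathcal N(0,B^+)\mid\mathcal F_t]$.

By (7) and Lemma 3 with parameter $\beta^{1/3}$, this mixture has mean squared distance at most $2rn\beta^{1/3}$ from $\mathcal N(0,B_t)$. Finally, $\mathbb E[\theta\mid\mathcal F_t]=\mathbb E[\theta^+\mid\mathcal F_t]$, so item 2 gives $\mathbb E|\theta^+-\mathbb E[\theta\mid\mathcal F_t]|^2\le\beta n$. Together,
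$$w_t\le\sqrt r\,(4s^{1/4}+3\beta^{1/6}).$$
Iterate this $N$ times from $w_0=0$. ∎

The output of the algorithm is $\mathcal F_N$-measurable, so its risk is at least $\mathbb E|\Sigma^{1/2}(\theta-\mathbb E[\theta\mid\mathcal F_N])|^2$. By (6) and the triangle inequality in $L^2$,
$$\text{risk}\ \ge\ \mathbb E\operatorname{Tr}(\Sigma B_N)-2\sqrt{rA}\,w_N.\tag{9}$$

## C Proofs for the covariance

### C.1 From joint encodings to independent descriptions

**Lemma 5.** Let $x_1,\dots,x_b$ be independent, and let $V$ be jointly distributed with them. Let $\Gamma_k=\Gamma_k(x_k)$ be positive semidefinite $m\times m$ matrices of trace at most one. For every integer $\ell\ge1$, there are random elements $U_k$ such that the pairs $(x_k,U_k)$ are independent and
$$\sum_k\mathsf I(x_k;U_k)\le\ell\,\mathsf I(x_1,\dots,x_b;V),$$
$$\mathbb E\big\|\mathbb E\big[\Gamma_k-\mathbb E[\Gamma_k\mid U_k]\ \big|\ V\big]\big\|_1\le\sqrt{2\log(m+1)/\ell}.$$

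*Proof.* Append the diagonal entry $1-\operatorname{Tr}\Gamma_k$, so that $\Gamma_k$ has size $m+1$ and trace one. Using fresh randomness for each $k$, draw $V^1,V^2,\dots$ independently from the law of $V$ given $x_k$. Put $P_j=\mathbb E[\Gamma_k\mid V^1,\dots,V^j]$.

The entropy $-\mathbb E\operatorname{Tr}(P_j\log P_j)$ lies in $[0,\log(m+1)]$. Since $P_j$ is a martingale, the entropy decreases from $j$ to $j+1$ by
$$\mathbb E\operatorname{Tr}[P_{j+1}(\log P_{j+1}-\log P_j)]\ge\tfrac12\,\mathbb E\|P_{j+1}-P_j\|_1^2.$$
Hence some $j<\ell$ satisfies $\mathbb E\|P_{j+1}-P_j\|_1^2\le2\log(m+1)/\ell$. Take $U_k=(V^1,\dots,V^j)$.

The triples $(x_k,U_k,V)$ and $(x_k,U_k,V^{j+1})$ have the same law. The same bound therefore holds for $\mathbb E[\Gamma_k\mid U_k,V]-\mathbb E[\Gamma_k\mid U_k]$. Taking the conditional expectation given $V$ proves the second claim.

For the first claim, conditional independence of the draws gives $\mathsf I(x_k;U_k)\le\ell\,\mathsf I(x_k;V)$. Independence of the inputs gives $\sum_k\mathsf I(x_k;V)\le\mathsf I(x_1,\dots,x_b;V)$. ∎

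**Lemma 6.** Let $\mathcal P$ be $(R,\kappa)$-saturated for $\Gamma=\Gamma(C,x)$, and let $c$ be the cell of $x$. For any random element $U$,
$$\mathbb E\big\|\mathbb E[\Gamma\mid c,U]-\mathbb E[\Gamma\mid c]\big\|_F^2\le\kappa+\frac{6(\mathsf I(x;U\mid c)+1)}R.$$

*Proof.* We use random coding. Put $\delta(x,u)=\|\Gamma-\mathbb E[\Gamma\mid c,U=u]\|_F^2$, which is at most $2$. In each cell, draw $2^R$ independent codewords $u_j$ from the law of $U$ given that cell. Let $\mathcal Q$ record the index $j$ that minimizes $\delta(x,u_j)$.

Let $\pi(x,u)$ be the probability that one codeword satisfies $\delta(x,u_1)\le\delta(x,u)$, and put $p=2^{-R/2}$. If $x$ and $U$ were independent given $c$, the event $\{\pi(x,U)\le p\}$ would have probability at most $p$. By data processing, its true probability is at most $(\mathsf I(x;U\mid c)+\log2)/\log(1/p)$.

Outside this event, all codewords are worse than $U$ with probability at most $\exp(-2^{R/2})\le1/R$. Consequently,
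$$\mathbb E\min_j\delta(x,u_j)\le\mathbb E\,\delta(x,U)+6(\mathsf I(x;U\mid c)+1)/R.$$
By saturation, the left side is at least $\mathbb E\|\Gamma-\mathbb E[\Gamma\mid c]\|_F^2-\kappa$. Pythagoras' theorem gives the claim. ∎

### C.2 Comparison of the two recursions

**Proposition 3.** Let $\ell=\lceil2\log(m+1)/\kappa^2\rceil$, and suppose that $6(N\ell H+n)/R\le\kappa n$. Then
$$\mathbb E\|C_n-B_N\|_F^2\le c_2\,n\,(1/N+\kappa),$$
where $c_2$ depends only on $r$ and $A$.

*Proof.* Given $\mathcal H_t$, the inputs of block $t$ are independent with laws $\rho(\cdot\mid c_k)$, and the matrices $C_{k-1}$ are fixed. Apply Lemma 5 conditionally on $\mathcal H_t$, with $V=V_t$ and $\Gamma_k=\Gamma(C_{k-1},x_k)$. Put
$$\tilde\Gamma_k=\mathbb E[\Gamma_k\mid\mathcal H_t,U_k],\qquad\bar\Gamma_k=\mathbb E[\Gamma_k\mid\mathcal H_t].$$

Let $B^{(k)}$ be the exact update of $B_{t-1}$ by the inputs of the block that precede $x_k$. Then $B^+=B_{t-1}-\sum_k\Lambda(B^{(k)},x_k)$. Define
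$$X_k=\Lambda(B^{(k)},x_k)-\Lambda(C_{k-1},x_k),$$
$$Y_k=C_{k-1}^{1/2}(\Gamma_k-\tilde\Gamma_k)C_{k-1}^{1/2},\qquad Z_k=C_{k-1}^{1/2}(\tilde\Gamma_k-\bar\Gamma_k)C_{k-1}^{1/2}.$$
Let $n_t$ be the last index of block $t$. Put $\Delta_t=C_{n_t}-B_t$ and $u_t=\mathbb E\|\Delta_t\|_F^2/n$. Then $\Delta_0=0$ and
$$\Delta_t-\Delta_{t-1}=\sum_{k\in\text{block }t}\mathbb E[X_k+Y_k+Z_k\mid\mathcal F_t].\tag{10}$$
We bound the three contributions to $\Delta_t$, each summed over the first $t$ blocks.

**Bound for $Y$:** By Lemma 5 and $\|C_{k-1}\|\le1$, this contribution has expected trace norm at most $\kappa n$.

**Bound for $Z$:** Given $\mathcal H_t$, the $Z_k$ of a block are independent and centered. Their block sums in (10) are therefore martingale differences for $(\mathcal F_t)$. By Jensen's inequality, the contribution has mean squared Frobenius norm at most $\sum_k\mathbb E\|Z_k\|_F^2$.

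Apply Lemma 6 conditionally on $c_1,\dots,c_{k-1}$, with $U=(\mathcal H_t,U_k)$. Given $c_1,\dots,c_k$, the input $x_k$ is independent of $\mathcal H_t$. The information term therefore averages to $\mathsf I(x_k;U_k\mid\mathcal H_t)$. By Lemma 5 and (8),
$$\sum_k\mathbb E\|Z_k\|_F^2\le\kappa n+6(N\ell H+n)/R\le2\kappa n.$$

**Bound for $X$:** Within a block, each of $B^{(k)}$ and $C_{k-1}$ decreases by a matrix of norm at most one and trace at most $2n/N$. So for $k$ in block $t$,
$$\mathbb E\|B^{(k)}-C_{k-1}\|_F^2\le3n(u_{t-1}+4/N).$$
Let $\bar X_k$ be the mean of $X_k$ given $\mathcal F_{t-1}$ and the earlier inputs of the block. The terms $X_k-\bar X_k$ are orthogonal within each block, and their block sums in (10) are martingale differences. Using Cauchy–Schwarz for the $\bar X_k$ and then Lemma 2, the contribution has mean squared Frobenius norm at most
$$2\sum_k\mathbb E\|X_k\|_F^2+2n\sum_k\mathbb E\|\bar X_k\|_F^2=O_{r,A}(1)\cdot\frac nN\Big(1+\sum_{s<t}u_s\Big).$$

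**Combining the bounds:** Write $\Delta_t=G+T$, where $T$ is the contribution of $Y$. Since $\|\Delta_t\|\le1$,
$$\|\Delta_t\|_F^2\le\|\Delta_t\|_F\|G\|_F+\|T\|_1,\qquad\text{so}\qquad\|\Delta_t\|_F^2\le\|G\|_F^2+2\|T\|_1.$$
Thus $u_t\le c_1\big(N^{-1}\sum_{s<t}u_s+1/N+\kappa\big)$ for some $c_1=c_1(r,A)$. The discrete Gronwall inequality gives the claim with $c_2=c_1e^{c_1}$. ∎

### C.3 Proof of Proposition 1

By (6), $\|\Sigma\|_F^2\le rA/n$. Combine (9) with Proposition 3, average over the seed, and undo the reduction of Appendix B.1. Lemma 1(c) then gives, for the original problem,
$$\mathrm{Opt}(S)\ge e_n-2\sqrt{r(1+r)n_0/n}-\sqrt{rAc_2(1/N+\kappa)}-2\sqrt{rA}\,w_N.\tag{11}$$

Choose the constants in the following order.

1. Choose $\eta$ so that the first error is at most $\varepsilon/3$ whenever $n\ge1/\eta$. This fixes $A$ and $c_2$.
2. Choose $N$ and $\kappa$ so that the second error is at most $\varepsilon/3$.
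3. Choose $\beta$, by Proposition 2, so that the third error is at most $\varepsilon/3$.
4. Now $N\ell H=O_{\varepsilon,r}(S\log S)$. Choose $L_0\ge\max(N,1/\eta)$ so that the hypothesis of Proposition 3 holds. ∎

## D Proofs of the theorems

### D.1 Proof of Theorem 1

(i) Take $\eta,\kappa,L_0$ from Proposition 1, and put $R_0=R-h-1$. We show that the partitions after step $\lceil\eta n\rceil$ are $(R_0,\kappa)$-saturated.

Put $\mu=\mathbb E[\varphi\mid\mathcal K]$ and $\psi=\varphi-\mu$, so that $|\psi|\le2\sqrt r$. Let $\mathcal G=\mathcal P_k\vee\mathcal Q$, where $\mathcal Q$ has $R_0$ bits. By hypothesis, $\mathbb E|\mathbb E[\psi\mid\mathcal G]|^2\le\gamma$.

In each cell of $\mathcal G$, let $v$ be a top unit eigenvector of $\mathbb E[\psi\psi^\top\mid\mathcal G]$. Recording the sign of $\langle v,\psi\rangle$ takes one more bit, so the hypothesis also gives $\mathbb E|\langle v,\psi\rangle|\le\sqrt\gamma$. Hence
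$$\mathbb E\|\mathbb E[\psi\psi^\top\mid\mathcal G]\|_F^2\le4r\,\mathbb E\langle v,\psi\rangle^2\le8r^{3/2}\sqrt\gamma.$$
Expanding $\varphi=\mu+\psi$, for $\gamma\le1$ we obtain
$$\mathbb E\|\mathbb E[\varphi\varphi^\top\mid\mathcal G]-\mu\mu^\top\|_F^2=O_r(\sqrt\gamma).\tag{12}$$

Write $C=C_{k-1}$, and let $\bar w$ be the rounded value of $1/(1+\varphi^\top C\varphi)$. By (12), $\mathbb E[\Gamma\mid\mathcal G]$ has mean squared distance $O_r(4^{-h}+\sqrt\gamma)$ from $\bar w\,C^{1/2}\mu\mu^\top C^{1/2}$. This matrix does not depend on $\mathcal Q$, and $\mathcal Q$ may be trivial. Saturation follows for large $h$ and small $\gamma$. For large $L$ we have $R_0\ge L_0(S/n)\log S$, so Proposition 1 applies.

For preconditioned SGD, (12) holds with $\mathcal G=\mathcal Q$ and $\mu=\mathbb E\varphi$. Lemma 1(b) gives $|C^{1/2}\mu|^2\le\|C^{1/2}\Sigma C^{1/2}\|\le(1+r)/(\eta n)$. Also
$$0\preceq\mathbb E[\Gamma\mid\mathcal Q]\preceq C^{1/2}\,\mathbb E[\varphi\varphi^\top\mid\mathcal Q]\,C^{1/2}.$$
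Thus $\mathbb E\|\mathbb E[\Gamma\mid\mathcal Q]\|_F^2=O_r(\sqrt\gamma+(\eta n)^{-2})$. The trivial partition is therefore saturated for small $\gamma$ and large $L$.

(ii) Let $d_j\in[0,r]$ be the $k$-means distortion with $jR$ bits. It is nonincreasing in $j$, so $d_j-d_{j+1}\le\gamma$ for some $0\le j\le r/\gamma$. The corresponding partition has $\mathrm{gain}_R(\mathcal K)\le\gamma$. Part (i) gives the right inequality in (3).

By Lemma 1(d), the algorithm needs $n(jR+h)+O(m\log(m+n))\le L'S\log S$ bits. This gives the left inequality. ∎

### D.2 Proof of Theorem 2

Constants here depend on $r,a,A$, and we may assume that $n$ is large. Use a $k$-means partition $\mathcal K$ with $R$ bits at every step. With $\mu=\mathbb E[\varphi\mid\mathcal K]$, we have $\mathbb E|\mu|^2\ge\mathrm{gain}_R$. Let $\bar C_k$ be the matrices of preconditioned SGD. Operator Jensen gives $\bar C_k\succeq(I+k\Sigma)^{-1}\succeq I/(1+A)$.

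Write $\bar\Lambda=\Lambda(\bar C_{k-1},x)$. Then
$$\mathbb E[\bar\Lambda\mid\mathcal K]\succeq\frac{\bar C_{k-1}\mu\mu^\top\bar C_{k-1}}{1+r},\qquad\|\mathbb E\bar\Lambda\|_F^2\le A/n.$$
So $\mathbb E[\bar\Lambda\mid\mathcal K]$ has variance at least $c\,\mathrm{gain}_R^2-O(1/n)$ in Frobenius norm.

Put $v_k=\mathbb E\|C_k-\bar C_k\|_F^2$. Split $C_k-\bar C_k$ into its mean given the past and its fluctuation. Apply Lemma 2 to both parts, using $\|U+V\|_F^2\ge\frac12\|U\|_F^2-\|V\|_F^2$ for the fluctuation. This gives
$$v_k\ge(1-O(1/n))\,v_{k-1}+c\,\mathrm{gain}_R^2-O(1/n),$$
and hence $v_k\ge ck\,\mathrm{gain}_R^2-O(1)$.

Now put $G_k=\bar C_k-\mathbb EC_k$, $g=g(C_{k-1},x)$ and $\bar g=g(\bar C_{k-1},x)$. Apply (5) with $v=\bar g$ to both $C_{k-1}$ and $\bar C_{k-1}$, and subtract:
$$G_k\succeq\mathbb E\big[(I-\bar g\varphi^\top)G_{k-1}(I-\bar g\varphi^\top)^\top\big]+\mathbb E\big[(g-\bar g)(g-\bar g)^\top\big].$$
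Thus $G_k\succeq0$. Since $\|\mathbb E\,\bar g\varphi^\top\|\le A/n$,
$$\operatorname{Tr}G_k\ge(1-2A/n)\operatorname{Tr}G_{k-1}+\mathbb E|g-\bar g|^2.$$

We have $C_{k-1}\varphi=g/(1-\varphi^\top g)$, with denominator at least $1/(1+r)$, and likewise for $\bar g$. Therefore $|g-\bar g|\ge c\,|(C_{k-1}-\bar C_{k-1})\varphi|$. By Assumption 2, $\mathbb E|g-\bar g|^2\ge cv_{k-1}/n$.

Summing gives $\operatorname{Tr}G_n\ge cn\,\mathrm{gain}_R^2-O(1)$. The difference of the two risks is $\operatorname{Tr}(\Sigma G_n)\ge(a/n)\operatorname{Tr}G_n$. ∎

### D.3 Proof of Theorem 3

Normalize $\tau=1$ and take all partitions trivial.

**Optimality:** Repeat the proof of Proposition 1 with $\tilde\Gamma_k=\bar\Gamma_k$. Then $Z_k=0$, so saturation is not needed, and only the bound for $Y$ changes. The reduction in Appendix B.1 preserves Assumption 3.

For $\|T\|\le1$, the quantity $\operatorname{Tr}(T\Gamma_k)$ is a 2-Lipschitz function of $\varphi(x_k)$. The entropy variational inequality gives, for every input law $\nu$,
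$$\|\mathbb E_\nu\Gamma_k-\mathbb E_\rho\Gamma_k\|_1\le\sqrt{8c_0\,\mathrm{KL}(\nu\|\rho)/d}.$$
Apply this to the law of $x_k$ given $\mathcal F_t$. By independence of the inputs, (8) and Cauchy–Schwarz, the contribution of $Y$ has expected trace norm at most $\sqrt{8c_0nNH/d}=o(n)$. So (11) holds for all large $n$, and $e_n\le\mathrm{Opt}(S)+o(1)$. Lemma 1(d) gives the reverse inequality.

**The formula:** Put $M_k=\mathbb E[\varphi\varphi^\top/(1+\varphi^\top C_{k-1}\varphi)]$, so that $C_k=C_{k-1}-C_{k-1}M_kC_{k-1}$. The matrix $C_{k-1}^{1/2}M_kC_{k-1}^{1/2}$ has trace at most $r/(1+r)$, and norm $O(1/k)$ by Lemma 1(b). A Neumann series gives
$$\|C_k^{-1}-C_{k-1}^{-1}-M_k\|_1=O(1/k).$$
Assumption 3 gives $\mathbb E|\varphi^\top C_{k-1}\varphi-e_{k-1}|=O(d^{-1/2})$. Hence $\|M_k-\Sigma/(1+e_{k-1})\|_1=O(d^{-1/2})$.

Set $q_k=\sum_{j<k}(1+e_j)^{-1}\ge k/(1+r)$ and $F(q)=\operatorname{Tr}[\Sigma(I+q\Sigma)^{-1}]$. Summing the last two bounds,
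$$\|C_k^{-1}-I-q_k\Sigma\|_1=O\big(kd^{-1/2}+\log(k+1)\big).$$
The resolvent identity and $\|\Sigma(I+q_k\Sigma)^{-1}\|\le1/q_k$ now give
$$e_k=F(q_k)+O\big(d^{-1/2}+\log(k+1)/k\big).$$
The function $F$ is decreasing and at most $r$, and $q_{k+1}-q_k\le1$. Therefore
$$n=\sum_{k<n}(q_{k+1}-q_k)(1+e_k)=q_n+\int_0^{q_n}F+o(n)=q_n+\log\det(I+q_n\Sigma)+o(n).$$
It follows that $q_n=q+o(n)$ for the solution $q\ge n/(1+r)$ of (4). Since $|F'(u)|\le r/u$, we obtain $e_n=F(q)+o(1)$. Rescaling restores $\tau$.

**Reaching the ridge risk:** The inputs lie in a ball of radius $O(\sqrt d)$, and $\varphi$ is $O(d^{-1/2})$-Lipschitz. A volume argument gives a partition $\mathcal K$ with $O_\gamma(d)$ bits and distortion at most $\gamma$. Then $\mathrm{gain}_R(\mathcal K)\le\gamma$ for every $R$, so Theorem 1(i) applies to competitors with any finite budget.

As that budget tends to infinity, the optimal risk tends to the Bayes risk, by quantizing the data and using martingale convergence. The Bayes risk is the ridge risk. By Lemma 1(d), the sketched algorithm needs $O_\varepsilon(nd)$ bits. ∎
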